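# Learning to Offload with Logarithmic Regret at Any Score Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hierarchical inference for binary classification with unequal error costs. A device sees the confidence score of a local model and either predicts a class or pays a random price to offload the sample. Only offloading reveals the label and the price. Known logarithmic regret bounds require quantized scores and contain one term for each level at which a local decision is optimal. We remove both the quantization and the sum. For every score distribution, monotone calibration function and mean offloading cost, a single policy has regret $O((1/\Delta+\lambda/\Delta^2)\log T)$. Here $\Delta$ is the smallest gap in the regions of local decision, and $\lambda$ is the amount by which the offloading cost exceeds its critical value. The constant depends only on the two error penalties, and a lower bound matches this rate. When there is no gap, the same policy attains the optimal power of $T$ under every margin condition.

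## 1. Introduction

A device that runs a small classifier must decide, one sample at a time, whether to trust it. In hierarchical inference (HI), it inspects the local confidence score and then either answers on its own or *offloads* the sample to an accurate server. The right choice depends on the true class probability behind the score and on the mean price of using the link. Neither is known at deployment, and both can be learned only by offloading.

When false positives and false negatives have different costs, the optimal rule has two thresholds (Moothedath et al., 2026). Anonymous (2026) proposed the policy HI-LCB-2D for this setting and gave the first logarithmic regret bound. In their Theorem 5.1, scores take $N$ values and the coefficient of $\log T$ is at least
$$2\sum_{i}\frac1{\Delta_i}.\tag{1}$$
The sum runs over the levels at which a local decision is optimal, and $\Delta_i$ is the amount that decision saves over offloading.

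This guarantee deteriorates as the score becomes more precise. With equal gaps it is linear in $N$, and hence exponential in the number of bits in the score. For continuous scores it says nothing, since no level occurs twice. Yet there are only two thresholds to learn. Can the regret be logarithmic, with the optimal dependence on the gap, at every resolution? *We show that it can.*

### 1.1. Contributions

We propose HI-TRACK (Section 4), which needs only the two penalties as input. Theorem 5.1 bounds its regret at every horizon, for arbitrary score distributions and all offloading costs. It has three consequences.

- The sum (1) is replaced by a constant times its largest term. There is no dependence on $N$ or on the probabilities of the levels, and no additive term.
- Above the critical offloading cost, where the oracle never offloads, the regret is $O((1/\Delta+\lambda/\Delta^2)\log T)$.
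- Positive gaps are not needed. Under a margin condition with unknown exponent $\alpha$, the regret is $\tilde O(T^{1/(2+\alpha)})$ up to the critical cost and $\tilde O(T^{2/(3+\alpha)})$ above it.

Section 6 gives the corresponding lower bounds.

**Remark 1.1 (Technical Novelty).** A threshold must be located on about $\log T$ scales. Pooling neighbouring scores and certifying each scale with error probability $1/T$ leads to a bound of order $\log^2T/\Delta$. We certify each scale with *constant* error probability and repair mistakes later. The difficulty is that a misplaced threshold keeps losing money while we wait for informative scores. Our tests stop sooner when that loss is larger, and a drift argument bounds the total. High confidence is needed only to tune the tests and the offloading rate, and its cost adds to the cost of the search.

### 1.2. Related Work

**Online learning for hierarchical inference.** Al-Atat et al. (2024) and Moothedath et al. (2026) obtain $O(T^{2/3})$ regret without a calibration model. Chattopadhyay et al. (2025) introduce monotone calibration and prove logarithmic regret for symmetric costs. Their bound for i.i.d. scores shares information between levels, but still has order $N\log T/\Delta$ for $N$ accepted levels with equal weights and gaps. That paper and Anonymous (2026) are the closest to ours.

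**Partial feedback and covariates.** The feedback is that of apple tasting (Helmbold et al., 2000) and online selective classification (Gangrade et al., 2021). Paying a fixed premium for labels leads to the $T^{2/3}$ rate of partial monitoring (Cesa-Bianchi et al., 2006). Bandits with covariates have been studied under the margin condition of Mammen and Tsybakov (1999), with parametric or smooth rewards (Goldenshluger and Zeevi, 2009; Perchet and Rigollet, 2013). We assume only monotonicity. Foster et al. (2021) give general gap-dependent bounds, which carry a class-complexity factor and further logarithms.

**Noisy search.** Repairing constant-confidence comparisons by backtracking is an idea of Feige et al. (1994). Karp and Kleinberg (2007) use backtracking for ordered coins, and Vakili and Zhao (2019) for stochastic convex optimization. Our use of neighbouring test locations resembles that of Agarwal et al. (2011). In these works the learner chooses its queries. Here it must wait for them and classify all other arrivals meanwhile. The exponent $2/(3+\alpha)$ is the one suggested by the active learning rates of Castro and Nowak (2008).

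## 2. System Model and Problem Formulation

We use the model of Anonymous (2026) without its finite confidence set.

**Scores and calibration.** The pairs $(\phi_t,y_t)\in[0,1]\times\{0,1\}$ of score and label are i.i.d. The law of $\phi_t$ is unknown and arbitrary. The calibration function $f(\phi)=\mathbb P\{y_t=1\mid\phi_t=\phi\}$ is unknown and non-decreasing.

**Costs.** Write $a_0=\delta_{-1}$ and $a_1=\delta_1$ for the known positive penalties of a false negative and a false positive. Accepting class $c$ costs $\eta_t(c)=a_c\mathbf 1\{y_t\ne c\}$. Offloading costs $\Gamma_t\in[0,1]$. The $\Gamma_t$ are i.i.d., independent of the samples, and have unknown mean $\gamma$. After dividing all costs by $\max\{1,a_0,a_1\}$, we assume $a_0,a_1\le1$.

**Feedback.** The policy sees $\phi_t$ and chooses a decision in $\{0,1,\mathrm{off}\}$. It observes $(y_t,\Gamma_t)$ only if it offloads.

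**Regret.** The regret $R_T$ is the expected cost of the policy over $T$ rounds minus that of an oracle that knows $f$ and $\gamma$.

A level-by-level analysis does not need i.i.d. scores, but ours does. Some assumption on arrivals is unavoidable, because thresholds on a continuum cannot be learned from adversarial arrivals (Littlestone, 1988).

## 3. Optimal Offline Policy

The oracle follows Chow's (1970) rule, in the asymmetric form of Moothedath et al. (2026). We express it so as to cover all values of $\gamma$ at once. Let
$$\bar\gamma=\frac{a_0a_1}{a_0+a_1},\qquad g=\min\{\gamma,\bar\gamma\},\qquad\lambda=\gamma-g,\qquad\omega=\max\Big\{\frac{a_0}{a_1},\frac{a_1}{a_0}\Big\}.$$
We call $\bar\gamma$ the *critical cost*. Define the *savings*
$$x_0=g-a_0f,\qquad x_1=g-a_1(1-f),\qquad x_{\rm off}=0,\qquad x_*=\max\{0,x_0,x_1\}.$$
We write $x^\pm=\max\{\pm x,0\}$.

**Lemma 3.1 (Regret of a Decision).** *At every score:*

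1. *decision $d$ has regret $x_*-x_d+\lambda\mathbf 1\{d=\mathrm{off}\}$;*
2. *$x_c^+\le\omega\,x_{1-c}^-$ for $c\in\{0,1\}$;*
3. *if $\lambda>0$, then $x_*-x_0\le(1+\omega)x_*$.*

The proof is in Appendix B.1. The oracle accepts class $c$ where $x_c>0$, so monotonicity gives two thresholds. For $\gamma<\bar\gamma$, the function $x_*$ equals the gaps $\Delta_i$ of (1) on the two acceptance regions and vanishes between them. For $\gamma>\bar\gamma$, it is $a_0$ or $a_1$ times the distance from $f$ to the class boundary $a_1/(a_0+a_1)$.

The difficulty of an instance is described by
$$M(\Delta)=\mathbb P\{x_*(\phi_t)<\Delta\ \text{ and }\ x_*(\phi_t)+\lambda>0\}.\tag{2}$$
This is the probability that offloading is strictly suboptimal but the gap is below $\Delta$. Scores that the oracle offloads are not counted.

## 4. Our Algorithm: HI-TRACK

**Ordering the scores.** We break ties between scores with independent uniform variables. The policy only compares scores, so we may describe it in terms of their randomized quantiles $u_t$. These are uniform on $(0,1)$, and $f$ is a non-decreasing function of $u_t$. The endpoints $0$ and $1$ serve as sentinels.

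**Trackers.** Each class $c$ has a *tracker*. The class-1 tracker reverses the order of the scores, so each tracker sees its own saving $x_c$ as non-increasing. A tracker holds a threshold $J$ and *claims* the scores $u\le J$. It may also *request* one cell $(J,q]$.

The *proposal* $d_t$ is class $c$ if tracker $c$ alone claims the score and neither tracker requests it. Otherwise $d_t=\mathrm{off}$. Each round is either *active* or *idle*, and trackers see only active rounds.

Tracker $c$ works at a *level* $\varepsilon=\varepsilon_c\in\{1,\frac12,\frac14,\dots\}$ and searches for the point where $x_c$ crosses $\varepsilon/2$. It uses the following three routines. The integer $h\ge3$ is an absolute constant, fixed in Lemma A.3.

**Draws.** To draw from a cell $(p,q]$, set $J=p$, request the cell, and wait for an active round whose score lies in it. That sample is offloaded and gives two payoffs in $[-1,1]$:
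$$X^{(1)}=\Gamma_t-\eta_t(c),\qquad X^{(2)}=\bar\gamma-\eta_t(c).$$
The smaller of their means is the average of $x_c$ over the cell. Using both spares us from deciding whether $\gamma>\bar\gamma$.

**Probes.** $\mathrm{Probe}(p,q,r)$ answers UP at once if $p=0$. Failing that, it answers DOWN at once if $r=1$. Otherwise it makes draws in pairs, first from the lower cell $(p,q]$ and then from the upper cell $(q,r]$. After each pair:

- it answers UP if, for *both* $i$, the running sum of $X^{(i)}-2\varepsilon/3$ over lower draws has at some time reached $h/\varepsilon$;
- otherwise it answers DOWN if, for *some* $i$, the running sum of $\varepsilon/3-X^{(i)}$ over upper draws has reached $h/\varepsilon$.

A probe is allowed to run forever.

**Steps.** A tracker has a centre $z$ and a resolution $n$, initially $(z,n)=(0,1)$. It repeats the following step.

1. Set $J=z$ and request nothing. Let $n$ active rounds pass. Then record the scores of a further $\mathrm{Poisson}(hn)$ number of active rounds.
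2. Put $z_0=z$. For $1\le j\le15$, let $z_j$ be the $jh$-th recorded score above $z$, or $1$ if there is none. Let $z_{-j}$ be the $jh$-th recorded score below $z$, or $0$ if there is none.
3. Run $\mathrm{Probe}(z_{j-1},z_j,z_{j+1})$ for $j=-14,\dots,14$, stopping at the first DOWN.
4. If the first DOWN occurs at some $j>-14$, *zoom in*: $(z,n)\leftarrow(z_j,2n)$. If it occurs at $j=-14$, or all answers are UP, *zoom out*: $n\leftarrow\max\{1,n/2\}$.

**Choosing the level.** Time is split into periods of lengths $H=2^{2^k}$, $k\ge0$, as in Auer and Ortner (2010). Within a period, put $\ell=\lceil160\log H\rceil$.

A *block* is a set of samples that are consecutive, in score order, among those offloaded so far in the period. Its estimated saving for class $c$ is
$$\min\{\text{mean of }\Gamma_t,\ \bar\gamma\}-\text{mean of }\eta_t(c).$$
A *witness* for a level $\varepsilon$ is a pair of disjoint blocks, each of size $\ell/\varepsilon^2$, whose estimated savings both lie in $[\varepsilon/2,3\varepsilon]$. The level $\varepsilon_c$ is the smallest one witnessed so far for class $c$, or $1$ if there is none. A tracker thus becomes more demanding only on evidence that small positive savings exist.

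**Limiting expensive offloads.** Let $O$ be the number of offloads so far in the period and $\hat\gamma$ their mean cost. Put $\rho=\min\{1,\sqrt{\ell/O}\}$, with $\rho=1$ and $\hat\gamma=0$ when $O=0$. A slowdown factor $s$ grows when $\hat\gamma$ is clearly above $\bar\gamma$.

**Algorithm 1: HI-TRACK**

At the start of each period, discard all data, set $s=\varepsilon_0=\varepsilon_1=1$, and start both trackers. In each round:

1. Declare the round active with probability $1/s$. Observe the score and form $d_t$.
2. If the round is idle, accept $d_t$ if it is a class and accept class $0$ otherwise. Update nothing.
3. If the round is active, carry out $d_t$, advance both trackers, and update $O,\hat\gamma,\rho,\varepsilon_0,\varepsilon_1$. While $\hat\gamma-\bar\gamma>2s\rho$, double $s$. Restart tracker $c$ if $s$ or $\varepsilon_c$ has changed.

## 5. Regret Analysis

**Theorem 5.1.** *There is a constant $C$, depending only on $\delta_1$ and $\delta_{-1}$, with the following property. For every score distribution, non-decreasing $f$ and cost distribution, and for all $T\ge2$ and $\Delta\in(0,1]$, HI-TRACK satisfies*
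$$R_T\le C\left[T\,\Delta\,M(\Delta)+\Big(\frac1\Delta+\frac{\lambda}{\Delta^2}\Big)\log T\right].\tag{3}$$

*Proof sketch.* Let $D$ be $n$ times the distance from a tracker's centre to its target. One step costs $O((1+D)/\varepsilon)$, apart from a term charged to offloads with small savings. A drift argument shows that $1+D$ sums to $O(\log T)$ over all steps. Witnesses bound the offloads with small savings and keep $\varepsilon$ from falling too far. Finally, the slowdown makes the premium $\lambda$ paid on offloads comparable to the rest of the regret. The full proof is in Appendices A and B.2. □

**Corollary 5.2.** *HI-TRACK satisfies all of the following.*

*(a) If $M(\Delta)=0$, then $R_T\le C(1/\Delta+\lambda/\Delta^2)\log T$.*

*(b) If $M(\Delta)\le c_0\Delta^\alpha$ for all $\Delta$, where $\alpha\ge0$, then*
$$R_T\le C(c_0+2)\Big[T^{\frac1{2+\alpha}}(\log T)^{\frac{1+\alpha}{2+\alpha}}+T^{\frac2{3+\alpha}}(\lambda\log T)^{\frac{1+\alpha}{3+\alpha}}\Big].$$

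*(c) On every instance, $R_T\le3C\big[\sqrt{T\log T}+(\lambda T^2\log T)^{1/3}\big]$.*

*Proof.* Part (a) is immediate. For (b), take
$$\Delta=\max\{(\log T/T)^{1/(2+\alpha)},\ (\lambda\log T/T)^{1/(3+\alpha)}\}.$$
Then $\log T/\Delta$ and $\lambda\log T/\Delta^2$ are both at most $T\Delta^{1+\alpha}$. Part (c) is the case $\alpha=0$, $c_0=1$. □

**Remark 5.3.** In the setting of Theorem 5.1 of Anonymous (2026), we have $\lambda=0$ and $M(\min_i\Delta_i)=0$. Hence
$$R_T\le C\max_i\frac1{\Delta_i}\,\log T\qquad\text{for all }T\ge2.$$
When a constant fraction of the levels are accepted with comparable gaps, this improves (1) by a factor of order $N$. For a calibrated model with a bounded score density, where (1) does not apply, part (b) with $\alpha=1$ gives $O(T^{1/3}\log^{2/3}T+\sqrt{\lambda T\log T})$.

## 6. Lower Bounds

The following bounds hold even if the scores are uniform, $\Gamma_t\equiv\gamma>0$, and the policy knows $\gamma$ and $T$. Let $\mathcal F_\alpha$ be the set of such instances with $M(\Delta)\le(\Delta/g)^\alpha$ for all $\Delta$. The constants $c,\Delta_0>0$ below depend only on the penalties, $g$ and $\alpha$.

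**Theorem 6.1.** *Fix any policy.*

*(a) Let $\Delta\le\Delta_0$ and $Q=T\Delta^3/(\Delta+\lambda)\ge2$. Some instance with $M(\Delta)=0$ has*
$$R_T\ge c\,(1/\Delta+\lambda/\Delta^2)\log Q.$$

*(b) For large $T$, some instance in $\mathcal F_\alpha$ has*
$$R_T\ge c\,\big[T^{\frac1{2+\alpha}}+T^{\frac2{3+\alpha}}\lambda^{\frac{1+\alpha}{3+\alpha}}\big].$$

*(c) Let $\gamma<\bar\gamma$ and let $T$ be large. If $R_T\le T^{1/(4+2\alpha)}$ on all instances with $M(g)=0$, then some instance in $\mathcal F_\alpha$ has*
$$R_T\ge c\,T^{\frac1{2+\alpha}}(\log T)^{\frac{1+\alpha}{2+\alpha}}.$$

By (a), Corollary 5.2(a) is optimal up to a constant whenever $Q$ exceeds a fixed positive power of $T$. By (b), the powers of $T$ and $\lambda$ in Corollary 5.2(b) are optimal. By (c), below the critical cost even the logarithm there is necessary for any policy that satisfies Corollary 5.2(a). The proof, in Appendix B.3, is a change of measure in the manner of Lai and Robbins (1985).

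## 7. Conclusions

With monotone calibration and i.i.d. arrivals, offloading admits regret bounds that do not depend on the resolution of the score. One policy achieves the optimal gap-dependent rate on both sides of the critical cost and adapts to the margin when there is no gap.

The result is theoretical. The constant $C$ is large and unoptimized, so the explicit bound for HI-LCB-2D can be numerically smaller at moderate $N$. HI-TRACK also stores its offloaded samples. We have not determined whether the logarithms in Corollary 5.2(b) are needed at or above the critical cost.

## A. Detailed Proofs for Regret Analysis

Fix a period of length $H$ and consider its first $T\le H$ rounds. A subscript $t$ on $s$, $\rho$ or $\varepsilon_c$ denotes the value in force at the start of round $t$. The letter $C$ denotes constants that depend only on the penalties.

For a tracker with saving $x=x_c$ and level $\varepsilon$, define its *error* in a round as
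$$e=\int_{\text{claimed or requested}}x^-\,du+\int_{\text{not claimed}}x\,\mathbf 1\{x>\varepsilon\}\,du.\tag{4}$$
Its *target* is $\theta=\sup\{u:x(u)\ge\varepsilon/2\}$, with $\sup\emptyset=0$. Thus $x\ge\varepsilon/2$ below $\theta$ and $x<\varepsilon/2$ above it.

Requested samples are always offloaded in active rounds. Between restarts, a tracker therefore evolves as if it were alone on an i.i.d. stream. Lemmas A.1–A.3 concern such a run, with $\varepsilon$ fixed and time counted in active rounds.

**Lemma A.1 (Probe Reliability).** *Call an answer of $\mathrm{Probe}(p,q,r)$ wrong if it is UP and $\theta<p$, or if it is DOWN and $\theta>r$. A wrong answer has probability at most $2e^{-h/3}$.*

*Proof.* Immediate answers are never wrong. Consider a sum of i.i.d. increments $Y$ that have mean at most $-\varepsilon/6$ and lie in an interval of length $2$. Hoeffding's lemma gives
$$\mathbb E\exp(\varepsilon Y/3)\le\exp(-\varepsilon^2/18+\varepsilon^2/18)=1.$$
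By the maximal inequality for nonnegative supermartingales, the sum ever reaches $h/\varepsilon$ with probability at most $e^{-h/3}$.

If $\theta<p$, then $x<\varepsilon/2$ on the lower cell, so one of the two sums needed for UP has this form. If $\theta>r$, then $x\ge\varepsilon/2$ on the upper cell, so both sums that can trigger DOWN have this form. □

For a probe that makes draws, let $I=(p,q]$ and $I'=(q,r]$. Let $m\ge m'$ be the averages of $x$ over these cells. Call the probe *slow* if $m<5\varepsilon/6$ and $m'>\varepsilon/6$, and *fast* otherwise.

**Lemma A.2 (Cost of a Probe).** *The expected total error during a fast probe is at most*
$$\frac{36h}{\varepsilon}\Big(4+\frac{|q-\theta|}{|I|}+\frac{|q-\theta|}{|I'|}\Big).$$
*During a slow probe, the error in each round is at most $2\varepsilon$ times the length of the requested cell, and $x<\varepsilon$ on $I'$.*

*Proof.* Let $A=\max\{\varepsilon,m,-m'\}$, so that $|m|,|m'|\le A$. By monotonicity, $x\ge m'$ below $q$ and $x\le m$ above $q$. Negative values of $x$ occur only above $\theta$, and values exceeding $\varepsilon$ only below it, apart from the point $\theta$ itself. Hence
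$$e_0:=\int_0^qx^-+\int_q^1x\,\mathbf 1\{x>\varepsilon\}\le A|q-\theta|.$$
During a lower draw $e\le e_0+\int_Ix^+$, and during an upper draw $e=e_0+\int_{I'}x^-$. Moreover,
$$\int_Ix^+=m|I|+\int_Ix^-\le2A|I|,\qquad\int_{I'}x^-=\int_{I'}x^+-m'|I'|\le2A|I'|.$$

In a slow probe, $x>0$ below $q$ and $x<\varepsilon$ above $q$. So $e_0=0$ and $A=\varepsilon$, which proves the second claim.

A draw from a cell lasts, on average, the reciprocal of the cell's length. Each pair of draws therefore has expected error at most $A(4+|q-\theta|/|I|+|q-\theta|/|I'|)$, conditionally on being started.

In a fast probe, $v=\max\{m-2\varepsilon/3,\ \varepsilon/3-m'\}$ is at least $A/6$. Indeed, $v\ge\varepsilon/6$, $v\ge-m'$, and $v\ge m/3$ when $m\ge\varepsilon$. Either both UP sums or one DOWN sum has drift at least $v$. By Wald's identity, such a sum reaches $h/\varepsilon$ within $(h/\varepsilon+2)/v$ draws on average. The expected number of pairs is thus at most $2(h/\varepsilon+2)/v\le36h/(\varepsilon A)$. Multiplying the two bounds proves the first claim. □

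**Lemma A.3 (Cost of a Search).** *Let $h$ be a sufficiently large absolute constant. Over $T$ active rounds, the expected total error outside slow probes is at most $C\ell/\varepsilon$.*

*Proof.* Condition on the state $(z,n)$ at the start of a step, and put $D=n|z-\theta|$.

**The grid.** The recorded scores form a Poisson process of intensity $hn$ on $(0,1)$. Extend it independently to the real line. The grid is then obtained by clipping to $[0,1]$ a grid with spacings $Z_1/n,\dots,Z_{30}/n$, where the $Z_i$ are independent Gamma variables of shape $h$ and mean $1$. Probes that make draws use only unclipped cells.

Put $Z=\sum_iZ_i$ and $Z_{\min}=\min_iZ_i$. Then $\mathbb EZ^2\le930$, and $\mathbb EZ_{\min}^{-2}$ is finite because $h\ge3$. Every grid point is within $(D+Z)/n$ of $\theta$.

**Error of one step.** Before the probes start, the error is at most $|z-\theta|$ per round, for $(h+1)n$ rounds on average. There are at most $29$ probes. By Lemma A.2 and Cauchy–Schwarz, the expected error of the step outside slow probes is at most
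$$(h+1)D+29\cdot\frac{36h}\varepsilon\,\mathbb E\Big[4+\frac{2(D+Z)}{Z_{\min}}\Big]\le\frac{C(1+D)}\varepsilon.\tag{5}$$

**Drift.** Let $V=(D-5)^+-\log_2n$, and use primes for values after the step. If the step never ends, set $D'=0$ and $n'=2n$ by convention.

Call the step *good* if all $Z_i$ lie in $[0.8,1.2]$ and no answer is wrong. By Chebyshev's inequality and Lemma A.1, it is bad with probability at most $p_h=750/h+58e^{-h/3}$. There are three cases.

- *A good step zooms in or never ends.* If it zooms in at $j$, then probe $j-1$ said UP and probe $j$ said DOWN. Hence $\theta\in[z_{j-2},z_{j+1}]$ and $D'\le4.8$. In either case,
$$V'-V=-(D-5)^+-1\le-(1+D)/6.$$
- *A good step zooms out.* If probe $-14$ said DOWN, then $z_{-15}>0$ and $\theta\le z_{-13}$. If probe $14$ said UP, then $z_{15}<1$ and $\theta\ge z_{13}$. Either way, $13$ unclipped cells separate $z$ from $\theta$, so $n\ge D\ge10.4$. Thus $n$ and $D$ are halved, and
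$$V'-V=1-D/2\le-(1+D)/6.$$
- *The step is bad.* We always have $D'\le2(D+Z)$ and $n'\ge n/2$, so $V'-V\le D+2Z+6$.

Combining the cases and using Cauchy–Schwarz,
$$\mathbb E[V'-V]\le-(1-p_h)\frac{1+D}6+p_h(D+6)+2\sqrt{930\,p_h}.$$
Since $p_h\to0$, we can fix $h$ so that the right side is at most $-(1+D)/12$ for all $D\ge0$.

**Summing over steps.** Let $\nu$ be the number of steps begun in $T$ rounds. It is a stopping time for the sequence of steps, and $\nu\le T$. A step at resolution $n$ lasts at least $n$ rounds, so $n_\nu\le2T$ and $V_{\nu+1}\ge-\log_2(4T)$. Also $V_1=0$. Optional stopping gives
$$\mathbb E\sum_{i\le\nu}(1+D_i)\le12\log_2(4T)\le12\ell.$$
Together with (5), this proves the lemma. □

We return to the full algorithm. Let $e_{c,t}$ be the error of tracker $c$ in round $t$, whether the round is active or idle. Define
$$L_c=\sum_{t\le T}s_t\,x_c(u_t)\,\mathbf 1\{0<x_c(u_t)\le\varepsilon_{c,t},\ \text{sample $t$ is offloaded}\},$$
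$$\mathcal R=\mathbb E\sum_{t\le T}(x_*-x_{d_t})(u_t).$$
Thus $\mathcal R$ is the regret of the proposals, without the premium $\lambda$. We will often use the following fact. Given the past and $u_t$, round $t$ is active with probability $1/s_t$, so
$$\mathbb E\big[s_t\mathbf 1\{\text{sample $t$ is offloaded}\}\mid\text{past},u_t\big]=\mathbf 1\{d_t=\mathrm{off}\}.\tag{6}$$

**Lemma A.4 (Regret of the Proposals).**
$$\mathcal R\le C\sum_{c\in\{0,1\}}\mathbb E\Big[\frac{\ell\,s_T}{\varepsilon_{c,T}}+L_c\Big].$$

*Proof.* **Reduction to tracker errors.** Fix a round and a score at which $x_*-x_{d_t}>0$.

- If $x_*=0$, then $d_t$ is a class $c$ whose tracker claims the score, and the regret is $x_c^-$.
- If $x_*=x_c>0$ and tracker $1-c$ claims or requests the score, the regret is at most $x_c+x_{1-c}^-\le(1+\omega)x_{1-c}^-$, by Lemma 3.1.
- Otherwise $x_*=x_c>0$, neither tracker claims the score, and $d_t=\mathrm{off}$. The regret $x_c$ is counted in (4) if $x_c>\varepsilon_{c,t}$. If not, it is counted in $\mathbb EL_c$, by (6).

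Therefore
$$\mathcal R\le(1+\omega)\sum_c\mathbb E\Big[\sum_te_{c,t}+L_c\Big].\tag{7}$$

**One stage.** A *stage* of tracker $c$ is the time between two of its restarts, truncated at $T$. Condition on the start of a stage with parameters $(s,\varepsilon)$. Its expected total error is $s$ times the expected error in its active rounds. Errors are nonnegative, so Lemma A.3 bounds the active-round error outside slow probes by $C\ell/\varepsilon$, however the stage ends.

In an active round of a slow probe, the length of the requested cell is the probability that the draw completes. Let $U$ be the number of upper draws completed in slow probes during the stage. At most $U+1$ lower draws are completed in these probes. By Lemma A.2, their expected active-round error is at most $2\varepsilon(2\mathbb EU+1)$.

Each such upper draw adds $s\,x_c^+(u_t)$ to $L_c$, and this has conditional mean at least $sm'>s\varepsilon/6$. So the expected error of the stage is at most $Cs\ell/\varepsilon$ plus $24$ times its expected contribution to $L_c$.

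**All stages.** The ratio $s/\varepsilon$ at least doubles at each restart, so its sum over stages is at most $2s_T/\varepsilon_{c,T}$. Substituting in (7) finishes the proof. □

**Lemma A.5 (Confidence Event).** *There is an event $\mathcal E$, of probability at least $1-8H^{-2}$, on which the following hold throughout the period.*

1. *For each class $c$ and level $\varepsilon$, every block of size $\ell/\varepsilon^2$ has estimated saving within $\varepsilon/4$ of the average of $x_c$ over its samples.*
2. *$|\hat\gamma-\gamma|\le\rho$.*

*Proof.* Condition on all $H$ scores and on the policy's randomness. Labels and costs remain independent across rounds, and each offloading decision is determined by earlier ones.

A block of size $b$ consists of the first $b$ offloaded samples in the score interval that it spans. Fix an interval and $b=\ell/\varepsilon^2$, and take one of the sequences $\Gamma_t$, $\eta_t(0)$, $\eta_t(1)$. By the Azuma–Hoeffding inequality, the probability that these $b$ samples exist and their centred average exceeds $\varepsilon/8$ in absolute value is at most $2e^{-\ell/32}\le2H^{-5}$.

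There are at most $H^2$ intervals and $H$ sizes. The map $\min\{\cdot,\bar\gamma\}$ is $1$-Lipschitz, so part 1 fails with probability at most $6H^{-2}$. Part 2 is trivial when $O\le\ell$. Over all larger $O$ it fails with probability at most $2He^{-2\ell}\le2H^{-2}$. □

**Lemma A.6 (Levels and Slowdown).** *Always, $\varepsilon_{c,t}\ge\rho_t\ge H^{-1/2}$ and $s_t\le\sqrt H$. Fix $\Delta\in(0,1]$ and let $W=\sum_{t\le T}x_*(u_t)\mathbf 1\{x_*(u_t)<\Delta\}$. On $\mathcal E$:*

1. *$\ell/\varepsilon_{c,T}\le4\ell/\Delta+4W$;*
2. *the terms of $L_c$ with $x_c(u_t)\ge\Delta$ sum to at most $16s_T\ell/\Delta$;*
3. *$\lambda\le3s_t\rho_t$ and $s_t\le1+2\lambda/\rho_t$.*

*Proof.* A witness for $\varepsilon$ needs $O\ge2\ell/\varepsilon^2$, so $\varepsilon_c\ge\rho$. Also $\rho\ge H^{-1/2}$, since $O\le H$. Doubling $s$ requires $2s\rho<1$, so $s\le\sqrt H$.

(1) Suppose $\varepsilon=\varepsilon_{c,T}<\Delta/4$, and take a witness for it. The lower block has true average at most $13\varepsilon/4$. By monotonicity, every sample in the upper block has $x_c<4\varepsilon<\Delta$. The upper block has true average at least $\varepsilon/4$. Hence $W\ge(\ell/\varepsilon^2)(\varepsilon/4)=\ell/(4\varepsilon)$.

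(2) For a level $b$, the band $\{b<x_c\le2b\}$ is an interval of scores. Once it holds $2\ell/b^2$ offloaded samples, these form two blocks with estimates in $[3b/4,9b/4]$, which is a witness for $b$. From then on $\varepsilon_c\le b$, and the band adds nothing more to $L_c$. Its total contribution is thus at most $4s_T\ell/b$. Sum over the levels $b\ge\Delta/2$.

(3) At the start of every round $\hat\gamma-\bar\gamma\le2s\rho$, so $\lambda\le3s\rho$. If $s>1$, then at the last doubling $\lambda+\rho\ge\hat\gamma-\bar\gamma>s\rho$. This gives $s\le2\lambda/\rho$, which remains true because $\rho$ never increases. □

## B. Proofs

### B.1. Proof of Lemma 3.1 (Regret of a Decision)

Direct calculation gives
$$a_1x_0+a_0x_1=(a_0+a_1)(g-\bar\gamma)\le0,\tag{8}$$
with equality when $\gamma\ge\bar\gamma$. Part 2 follows.

Accepting class $c$ has expected cost $g-x_c$, and offloading has expected cost $g+\lambda$. If $\lambda=0$, the smallest of these is $g-x_*$. If $\lambda>0$, equality in (8) gives $\max\{x_0,x_1\}\ge0$, so the smallest is again $g-x_*$. This proves part 1. Equality in (8) also gives $-x_0\le\omega x_1^+\le\omega x_*$, which proves part 3. □

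### B.2. Proof of Theorem 5.1

Consider first $T$ rounds of a single period. Let $O$ now denote the total number of offloads in them, and put
$$B=T\Delta M(\Delta)+\frac\ell\Delta+\frac{\lambda\ell}{\Delta^2}.$$

**Regret of the proposals.** We bound the terms in Lemma A.4. They are always at most $\ell H$ and $H^{3/2}$, so the complement of $\mathcal E$ contributes at most $C\ell$.

By (2), $\mathbb EW\le T\Delta M(\Delta)$. By (6), the terms of $L_c$ with $x_c<\Delta$ have expected sum at most $T\Delta M(\Delta)$ as well. On $\mathcal E$, Lemma A.6 gives
$$\frac{\ell s_T}{\varepsilon_{c,T}}\le\frac{4\ell}\Delta+4W+\frac{2\lambda\ell}{\rho_T^2},\qquad\frac{\ell s_T}\Delta\le\frac\ell\Delta+\frac{\lambda\ell}{\Delta^2}+\frac{\lambda\ell}{\rho_T^2}.$$
The second inequality uses $2/(\rho\Delta)\le\rho^{-2}+\Delta^{-2}$, and it bounds the rest of $L_c$ through Lemma A.6(2). Since $\ell/\rho_T^2\le\ell+O$, there is a constant $C_1\ge1$ with
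$$\mathcal R\le C_1\,(B+\lambda\,\mathbb EO).\tag{9}$$

**The offloading premium.** Suppose $\lambda>0$, so that $M(\Delta)=\mathbb P\{x_*<\Delta\}$. Put $K=6C_1$. On $\mathcal E$, each offload belongs to at least one of three groups.

- *Offloads with $x_*(u_t)\ge K\rho_t$.* By Lemma A.6(3), $\lambda\le3s_tx_*(u_t)/K$. By (6), their expected premium is at most $3\mathcal R/K$.
- *Offloads with $K\rho_t>\Delta$.* By the definition of $\rho_t$, there are at most $K^2\ell/\Delta^2+1$ of these.
- *Offloads with $x_*(u_t)<K\rho_t\le\Delta$.* Here $\lambda\le3s_t\Delta$. By (6), their expected premium is at most $3T\Delta M(\Delta)$.

The complement of $\mathcal E$ adds at most a constant. Using (9),
$$\lambda\,\mathbb EO\le\frac{\mathcal R}{2C_1}+CB\le\frac{\lambda\,\mathbb EO}2+\Big(C+\frac12\Big)B.$$
Hence $\lambda\,\mathbb EO\le CB$, after enlarging $C$. This also holds trivially when $\lambda=0$. By (9), $\mathcal R\le CB$.

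**Idle rounds.** The decision differs from the proposal only when an idle round replaces an offload by class $0$. If $\lambda>0$, Lemma 3.1(3) bounds the resulting regret by $(1+\omega)(x_*-x_{d_t})$. If $\lambda=0$, Lemma A.6(3) shows that there are no idle rounds on $\mathcal E$. The regret of these $T$ rounds is therefore at most
$$(1+\omega)\mathcal R+\lambda\,\mathbb EO+C\le CB.$$

**Assembling the periods.** Now let $T\ge2$ be the overall horizon. The numbers of rounds played in the periods sum to $T$. The last period begun has $H\le T^2$, and $\log H$ doubles from one period to the next. So the values of $\ell$ sum to at most $C\log T$. Adding the bounds for the periods gives (3). □

### B.3. Proof of Theorem 6.1

**Two instances.** Let $\tau=g/a_0\in(0,1)$ and $a=\min\{a_0,a_1\}$. For $m\in(0,1]$ and small $\epsilon>0$, let $f^\pm=\tau\pm\epsilon$ on $[0,m]$ and $f^\pm=1$ elsewhere. Both functions are non-decreasing. Write $R^\pm$ and $\mathbb E^\pm$ for regret and expectation under them.

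Outside $[0,m]$ we have $x_*=g$. On $[0,m]$ we have $x_*=a_0\epsilon$ under $f^-$. Under $f^+$, equation (8) gives $x_*=a_1\epsilon$ there if $\gamma\ge\bar\gamma$, and $x_*=\lambda=0$ if $\gamma<\bar\gamma$ and $\epsilon$ is small. Consequently, for small $\epsilon$:

- both instances have $M(a\epsilon)=0$;
- both lie in $\mathcal F_\alpha$ when $m=(a\epsilon)^\alpha$;
- if $\gamma<\bar\gamma$, then $f^+$ has $M(g)=0$.

**Change of measure.** For each round, consider the probability that the policy accepts class $0$, given its past observations and the event $\phi_t\le m$. Let $Y\in[0,1]$ be the average of these probabilities over $T$ rounds. Let $O_m$ count the offloads with $\phi_t\le m$, and put $P=a_0\epsilon mT$. Lemma 3.1 gives
$$R^-\ge P\,(1-\mathbb E^-Y),\qquad R^+\ge P\,\mathbb E^+Y,\qquad R^-\ge(a_0\epsilon+\lambda)\,\mathbb E^-O_m.$$

Let $\mathrm{kl}$ denote the Bernoulli divergence. By the chain rule, the divergence between the two laws of the observations is $\mathrm{kl}(\tau-\epsilon,\tau+\epsilon)\,\mathbb E^-O_m$. For any $[0,1]$-valued statistic $Y$, this is at least $\mathrm{kl}(\mathbb E^-Y,\mathbb E^+Y)$ (Garivier et al., 2019, Lemma 1).

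Suppose $R^+\le\xi P$ with $\xi\le1/16$, and $R^-\le P/2$. Then
$$\mathrm{kl}(\mathbb E^-Y,\mathbb E^+Y)\ge\tfrac12\log(1/\xi)-\log2\ge\tfrac14\log(1/\xi).$$
Since $\mathrm{kl}(\tau-\epsilon,\tau+\epsilon)=O(\epsilon^2)$, we conclude that for every $\xi\le1/16$,
$$R^+\le\xi P\quad\Longrightarrow\quad R^-\ge c\min\Big\{P,\ \frac{\epsilon+\lambda}{\epsilon^2}\log\frac1\xi\Big\}.\tag{10}$$

**Part (a).** Take $m=1$, $\epsilon=\Delta/a$ and $\xi=Q^{-1/2}/16$. With $U=1/\Delta+\lambda/\Delta^2$, we have $P\ge\Delta T=QU$. By (10), either $R^+\ge U\sqrt Q/16$ or $R^-\ge cU\log Q$. Each alternative gives the claim.

**Part (b).** Take $\epsilon=\max\{T^{-1/(2+\alpha)},(\lambda/T)^{1/(3+\alpha)}\}$, $m=(a\epsilon)^\alpha$ and $\xi=1/16$. The quantity $T\epsilon^{1+\alpha}$ equals $1/\epsilon$ or $\lambda/\epsilon^2$, and $P$ is a constant multiple of it. So (10) gives $\max\{R^-,R^+\}\ge cT\epsilon^{1+\alpha}$, which is the claim.

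**Part (c).** Take $\epsilon=(\log T/T)^{1/(2+\alpha)}$ and $m=(a\epsilon)^\alpha$, so that $P$ is a constant multiple of $\log T/\epsilon$. The hypothesis applies to $f^+$ and gives $R^+\le\xi P$ with $\xi=O(T^{-1/(4+2\alpha)})$. By (10),
$$R^-\ge c\,\frac{\log T}{\epsilon}=c\,T^{\frac1{2+\alpha}}(\log T)^{\frac{1+\alpha}{2+\alpha}}.\qquad\square$$
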